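\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,bm}
\usepackage{fullpage,enumerate,hyperref}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\x}{\bm x}
\newcommand{\p}{\bm p}
\newcommand{\g}{\bm g}
\newcommand{\z}{\bm z}
\newcommand{\T}{\bm T}
\newcommand{\xib}{\bm\xi}
\newcommand{\xih}{\hat{\bm\xi}}
\newcommand{\xit}{\tilde{\bm\xi}}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\leK}{\preceq_{\mathcal K}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}

\begin{document}

\title{Tractable Conic Reformulations of Two-Stage Distributionally Robust Linear Programs over Wasserstein Balls around Random Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
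\maketitle

\begin{abstract}
Two-stage distributionally robust linear programs over Wasserstein balls are NP-hard, and their general exact reformulations are exponentially large or involve intractable cones. We show that the hardness disappears when the ball is built from random data and has an inverse polynomial radius. Specifically, for problems with complete recourse and right-hand side uncertainty, and for every rational Wasserstein order $r>1$, we construct by linear programming a second-order cone program that is always equivalent to the original problem. Suppose that the sample size $I$ and the inverse radius $1/\epsilon$ exceed a polynomial in the dimensions, in the magnitude of the integer data and in three regularity constants of the true stochastic program. Then the reformulation contains at most $2I$ copies of the recourse constraints in expectation, and the problem is solvable in expected polynomial time. We also find out when the semidefinite approximation of Hanasusanto and Kuhn is {\em exact}. With high probability it evaluates the worst-case expectation without error if $I\epsilon^2\to0$, and it solves simple recourse problems in general position if $I\epsilon^3\to0$. Both thresholds are sharp.
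\end{abstract}

\section{Introduction}

A two-stage linear program asks for a decision that is fixed before a random vector is observed and that can afterwards be corrected at a linear cost. The distribution of the random vector is often known only through $I$ samples. The sample average approximation replaces it with the empirical distribution and leads to a linear program with $I$ copies of the recourse constraints. Distributionally robust optimization protects against the sampling error by minimizing the largest expected cost over all distributions within a Wasserstein distance $\epsilon$ of the empirical one~\cite{GK,MEK}. Radii of order $I^{-1/2}$ suffice for statistical guarantees under suitable conditions~\cite{BKM,Gao}.

This protection appears to be expensive. Hanasusanto and Kuhn~\cite{HK} show that the resulting problem is NP-hard even if only the constraints are uncertain. For 2-Wasserstein balls they derive an equivalent copositive program, which they approximate by a hierarchy of semidefinite programs. In their experiments with $\epsilon=I^{-1/2}$, the first level of this hierarchy errs by a few percent at most, and in low dimensions its reported error is zero. Two questions remain. Is the problem really hard on the instances that arise from data? And why is the semidefinite approximation so accurate?

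We study both questions for problems with complete recourse and right-hand side uncertainty. The difficulty is that a small radius does not make the recourse function locally linear. If $\epsilon=I^{-1/2}$, then about $\sqrt I$ samples lie within distance $\epsilon$ of a kink, exponentially many linear pieces can meet in one point, and the kinks move with a decision that itself depends on the samples. Our contributions are as follows.
\begin{enumerate}[(i)]
\item For every rational Wasserstein order $r>1$, we give a procedure that solves only linear programs and returns a second-order cone program (SOCP) equivalent to the distributionally robust problem. The equivalence holds for all inputs (Theorem~\ref{thm:socp}).
\item We prove that this SOCP has at most $2I$ copies of the recourse constraints in expectation once $I$ and $1/\epsilon$ exceed a polynomial in the problem parameters. The problem is then solvable in expected polynomial time (Theorem~\ref{thm:main}). No relation between $I$ and $\epsilon$ is required.
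\item We show that the problem is hard again if the samples are adversarial, if $r=1$ or if the radius is large. Our bounds depend on the magnitude of the integer data rather than on their bit length, and this is unavoidable as well (Theorem~\ref{thm:hard}).
\item We prove that the first semidefinite approximation of~\cite{HK} evaluates the worst-case expectation exactly with high probability if $I\epsilon^2\to0$ (Theorem~\ref{thm:sdp}). For simple recourse in general position it solves the whole problem exactly if $I\epsilon^3\to0$, which includes $\epsilon=I^{-1/2}$ (Theorem~\ref{thm:simple}).
\item We show that both thresholds are sharp, and that no fixed level of Parrilo's hierarchy improves the first one (Theorem~\ref{thm:sharp}).
\end{enumerate}

Exact tractable reformulations with uncertain constraints are known for $r=1$~\cite{HK} and $r=\infty$~\cite{Xie} when there are no support constraints, the reference distance is a special polyhedral norm and, in some cases, sign conditions hold. Other exact reformulations enumerate all vertices of the dual recourse problem~\cite{MEK,WYSZ}. For small radii, Bertsimas, Shtern and Sturt~\cite{BSS} prove that one linear decision rule per sample is asymptotically optimal when $r=\infty$; see also~\cite{DH}. Zhang and Zhong~\cite{ZZ} give conditions under which moment relaxations have an error of order $\epsilon$, and first-order expansions in $\epsilon$ are developed in~\cite{GCK,LSS}. For smooth losses a small radius makes the adversary's problem concave~\cite{SND}, but recourse functions are not smooth. The results below differ from these in that they give exact solutions in the presence of kinks and support constraints.

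Our analysis belongs to the tradition of smoothed complexity~\cite{ST}. Lemma~\ref{lem:iso} is a multidimensional relative of the isolation lemmas in~\cite{BV,MVV,RT}, and its proof uses the logarithmic Laplace transform in the manner of Klartag~\cite{Klartag}. Reduced costs are used to limit enumeration in random integer programs in~\cite{DDM}. Semidefinite relaxations of other random quadratic programs are shown to be exact in~\cite{BY}. The exponent~$3$ in~(iv) reflects the fact that the doubly nonnegative relaxation is exact on a square but not on a cube~\cite{AB}, and the counting of zeros on a circle in~(v) is a familiar device for polygons~\cite{FSP}. Our model is narrower than that of~\cite{HK}: we do not treat uncertain recourse costs, a decision-dependent technology matrix or incomplete recourse. The degree of the polynomial in~(ii) is large, and we have not tried to optimize it.

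Section~\ref{sec:form} states the problem and the assumptions. Section~\ref{sec:socp} develops the SOCP reformulation and analyzes its complexity, and Section~\ref{sec:sdp} treats the semidefinite approximations.

\paragraph{Notation:} We write $[I]=\{1,\dots,I\}$, $\mathbb I$ for the identity matrix, $\mathbf e$ for the vector of ones and $\mathbf e_k$ for the $k$-th unit vector. The subvector of $\xib$ indexed by $\mathcal J$ is $\xib_{\mathcal J}$. A norm without subscript is Euclidean. For $r>1$ we set $r'=r/(r-1)$.

\section{Problem Formulation}\label{sec:form}

We consider the problem
\begin{equation}\label{eq:dro}
\min_{\x\in\X}\ \bm c^\top\x+\Z(\x),\qquad \Z(\x)=\sup_{\PP\in\mathcal B^r_\epsilon}\EE_\PP\big[Z(\x,\xit)\big],
\end{equation}
where $\X\subseteq\RR^{N_1}$ is a nonempty polytope. The ball $\mathcal B^r_\epsilon$ has radius $\epsilon>0$ and is centered at the uniform distribution on given points $\xih_1,\dots,\xih_I$ of the polyhedron $\Xi=\{\xib\in\RR^K:\bm S\xib\le\bm t\}$, where $\bm S$ has $J\ge0$ nonzero rows. It consists of the distributions on $\Xi$ that can be coupled with the center so that the $r$-th power of the Euclidean distance has mean at most $\epsilon^r$. The recourse function is
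\begin{equation}\label{eq:rec}
Z(\x,\xib)=\min_{\bm y\in\RR^{N_2}}\big\{\bm q^\top\bm y:\T\xib+\bm h(\x)\le\bm W\bm y\big\}=\max_{\p\in\D}\,(\T\xib+\bm h(\x))^\top\p,
\end{equation}
where $\bm h(\x)=\bm H\x+\bm h_0$ and $\D=\{\p\in\RR^M_+:\bm W^\top\p=\bm q\}$. We assume complete and sufficiently expensive recourse in the sense of~\cite{HK}, that is, $\bm W\bm y^+>\bm0$ for some $\bm y^+$, and $\D\ne\emptyset$. Equivalently, $\D$ is a nonempty polytope. The model data are rational, and $\T$ is integral, which can be arranged by scaling the constraints.

\begin{defi}[Height]
The problem has height at most $\Delta\in\mathbb N$ if the entries of $\T$, of $\bm H$ and of all $\x\in\X$ lie in $[-\Delta,\Delta]$, and if every vertex of $\D$ is a vector in $\{0,\dots,\Delta\}^M$ divided by an integer in $[\Delta]$.
\end{defi}

We assume that such a $\Delta$ is given. If $\bm W$ is totally unimodular and $\bm q$ is integral, as in simple recourse and network recourse models, then the condition on the vertices holds for any $\Delta\ge\|\bm q\|_1$.

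\begin{defi}[Slope and Gap]
The slope of $\p\in\D$ is $\T^\top\p$. Its gap at $(\x,\xib)$ is
\[
G(\x,\xib,\p)=Z(\x,\xib)-(\T\xib+\bm h(\x))^\top\p\ \ge\ 0 .
\]
\end{defi}

Set $L=(K+N_1)M\Delta^2$. Then $\|\T^\top\p\|\le L$ and $\|\bm H^\top\p\|_1\le L$ on $\D$. Hence $Z$ is $L$-Lipschitz and $G$ is $2L$-Lipschitz, both in $\xib$ for the Euclidean norm and in $\x$ for the $\infty$-norm. With $\hat Z(\x)=\frac1I\sum_iZ(\x,\xih_i)$ it follows that
\begin{equation}\label{eq:sandwich}
\hat Z(\x)\le\Z(\x)\le\hat Z(\x)+L\epsilon .
\end{equation}
We use the following duality theorem; see \cite[Theorem~1]{HK} and~\cite{GK}.

\begin{thm}\label{thm:dual}
For $r\ge1$ and $\epsilon>0$ we have
\begin{equation}\label{eq:dual}
\Z(\x)=\inf_{\lambda\ge0}\ \epsilon^r\lambda+\frac1I\sum_{i\in[I]}V_i(\x,\lambda),\qquad V_i(\x,\lambda)=\sup_{\xib\in\Xi}\ Z(\x,\xib)-\lambda\|\xib-\xih_i\|^r .
\end{equation}
\end{thm}

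The objective of \eqref{eq:dual} is convex, lower semicontinuous and coercive, so the infimum is attained. As $V_i(\x,\lambda)\ge Z(\x,\xih_i)$, every minimizer satisfies $\lambda^\star\le L\epsilon^{1-r}$ by~\eqref{eq:sandwich}. Letting $\bm v$ range over the vertices of $\D$, we can write
\begin{equation}\label{eq:V}
V_i(\x,\lambda)=Z(\x,\xih_i)+\max_{\bm v}\big[\psi_i(\T^\top\bm v,\lambda)-G(\x,\xih_i,\bm v)\big],\qquad
\psi_i(\g,\lambda)=\sup_{\bm u\in\Xi-\xih_i}\g^\top\bm u-\lambda\|\bm u\|^r .
\end{equation}

In all probabilistic statements, $\xih_i$ is the value of a random sample $\xit_i$. In Section~\ref{sec:socp} it may be rounded to a nearby rational point of $\Xi$, and we call $\|\xih_i-\xit_i\|$ the rounding error.

\begin{ass}[Diffuse Samples]\label{as:diffuse}
The samples $\xit_1,\dots,\xit_I$ are independent, integrable and $\Xi$-valued. There is $\phi\ge1$ such that each sample has a density $\varphi$ with
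\[
\int\sup_{\xib_{\mathcal J}}\varphi(\xib)\ \mathrm d\xib_{[K]\setminus\mathcal J}\le\phi^{|\mathcal J|}\qquad\forall\mathcal J\subseteq[K].
\]
\end{ass}

Every bounded density with bounded support qualifies for some $\phi$. Products of univariate densities bounded by $\phi$ qualify, and so do mixtures of such products. In particular, the samples may be arbitrary points perturbed by independent noise. We denote the average of their distributions by $\PP^\star$. For identically distributed samples this is the true distribution.

\begin{ass}[Regular True Problem]\label{as:regular}
Let $\Phi(\x)=\bm c^\top\x+\EE_{\PP^\star}[Z(\x,\xit)]$. There are $\x^\star\in\X$ and $\mu,\nu\in(0,1]$ with
\[
\Phi(\x)\ge\Phi(\x^\star)+\mu\|\x-\x^\star\|_\infty^2\quad\forall\x\in\X\qquad\text{and}\qquad\PP^\star\big(\nabla_{\xib}Z(\x^\star,\xit)\ne\bm0\big)\ge\nu .
\]
\end{ass}

Quadratic growth is a standard condition in stochastic programming; sufficient conditions are given in~\cite{Schultz}. It is void if $\X$ is a singleton, that is, if we only evaluate a worst-case expectation. The second condition requires that the cost responds to the uncertainty with positive probability. For newsvendor problems it holds with $\nu=1$. We collect the parameters in
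\[
\mathcal N=K+M+N_1+J+\Delta+\phi+1/\mu+1/\nu .
\]

\section{Second-Order Cone Programming Reformulation}\label{sec:socp}

In this section $r>1$ is a fixed rational number unless stated otherwise. We show that only vertices with small gaps matter in~\eqref{eq:V}, and that the slopes of these vertices typically span an affine space of such low dimension that they can be enumerated.

\subsection{An Isolation Lemma for Slopes}

Let $D_\sigma(\x,\xib)$ be the dimension of the affine hull of the slopes of all vertices of $\D$ whose gap at $(\x,\xib)$ is at most $\sigma$. The number of these vertices can be exponential even if $D_\sigma=0$, as we allow degeneracy.

\begin{lem}[Isolation]\label{lem:iso}
Let Assumption~\ref{as:diffuse} hold, and set $A=253K^3\Delta^4L\phi$. For any fixed $\x$, $\sigma>0$, $d\in[K]$ and $i\in[I]$, the event $D_\sigma(\x,\xit_i)\ge d$ has probability at most $(A\sigma)^d$.
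\end{lem}

\begin{proof}
If $D_\sigma(\x,\xib)\ge d$, then there are a set $\mathcal J$ of $d$ coordinates and $d+1$ vertices with gap at most $\sigma$ whose slopes, restricted to $\mathcal J$, span a simplex of dimension $d$. Each slope is an integer vector divided by an integer in $[\Delta]$, so this simplex has volume at least $v=\Delta^{-(d+1)}/d!$. Fix $\mathcal J$ and the coordinates of $\xib$ outside $\mathcal J$. Let $\mathcal E\subseteq\RR^d$ be the set of all values $\z=\xib_{\mathcal J}$ for which such a simplex exists. We bound the volume of $\mathcal E$, which we may assume to be nonempty.

The conjugate $f^*$ of $f(\z)=Z(\x,\xib)$ is bounded on its domain, which is the $d$-dimensional polytope $\mathcal U=\{(\T^\top\p)_{\mathcal J}:\p\in\D\}\subseteq[-L,L]^d$. Define
\[
F(\z)=\sigma\log\int_{\mathcal U}e^{(\bm u^\top\z-f^*(\bm u))/\sigma}\,\mathrm d\bm u,
\]
and let $\pi_{\z}$ be the probability density on $\mathcal U$ that is proportional to $e^{-(f(\z)+f^*(\bm u)-\bm u^\top\z)/\sigma}$. Then $\nabla F(\z)\in\mathcal U$ is the mean of $\pi_{\z}$, and $\sigma\nabla^2F(\z)\succ\bm0$ is its covariance matrix. Thus $\nabla F$ is injective, and a change of variables gives
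\begin{equation}\label{eq:ma}
\int_{\RR^d}\det\nabla^2F(\z)\,\mathrm d\z\le(2L)^d .
\end{equation}
At $\bm u=(\T^\top\p)_{\mathcal J}$, the quantity $f(\z)+f^*(\bm u)-\bm u^\top\z$ is at most the gap of $\p$. For $\z\in\mathcal E$ it is therefore, by convexity, at most $\sigma$ on a simplex of volume at least $v$. It is also nonnegative everywhere. Hence $\pi_{\z}\le e/v$, and the entropy of $\pi_{\z}$ is at least $\log(v/e)$. The Gaussian distribution has the largest entropy for a given covariance matrix, so
\[
(2\pi e\sigma)^d\det\nabla^2F(\z)\ge(v/e)^2\qquad\forall\z\in\mathcal E .
\]
By \eqref{eq:ma}, the volume of $\mathcal E$ is at most $(4\pi eL\sigma)^d(e/v)^2\le(4\pi e^3K^2\Delta^4L\sigma)^d$. Assumption~\ref{as:diffuse} converts this volume bound into a probability bound at the cost of a factor $\phi^d$. The claim follows because there are at most $K^d$ sets $\mathcal J$ and $4\pi e^3<253$.
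\end{proof}

It is essential below that the base $A\sigma$ does not grow with $d$.

\subsection{A Local Representation of \texorpdfstring{$\Z(\x)$}{Z(x)}}

The worst-case distribution may move a few samples very far. The next lemma excludes this whenever short moves are profitable on average. We measure their profit by
\[
\Gamma(\x,\eta)=\frac1I\sum_{i\in[I]}\max\Big\{Z(\x,\xib)-Z(\x,\xih_i):\ \xib\in\Xi,\ \xib-\xih_i\in\{\bm0,\pm\eta\mathbf e_1,\dots,\pm\eta\mathbf e_K\}\Big\}.
\]

\begin{lem}[Locality]\label{lem:local}
Fix $\bar\x$, $\rho\ge0$ and $m\ge1$, set $\omega=L(\epsilon+2\rho)$, and suppose that $\Gamma(\bar\x,m\omega)\ge2\omega$. Then the following holds for all $\x$ with $\|\x-\bar\x\|_\infty\le\rho$.
\begin{enumerate}[(i)]
\item Every minimizer of \eqref{eq:dual} satisfies $\lambda^\star>\underline\lambda$, where $\underline\lambda=\omega/(m\omega)^r$.
\item If $\lambda\ge\underline\lambda$, then every maximizing vertex in \eqref{eq:V} has gap at most $2\omega(Lm)^{r'}$ at $(\bar\x,\xih_i)$.
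\end{enumerate}
\end{lem}

\begin{proof}
Inserting the points that attain $\Gamma(\bar\x,m\omega)$ into \eqref{eq:dual} and using \eqref{eq:sandwich}, we find
\[
\hat Z(\x)+L\epsilon\ \ge\ \Z(\x)\ \ge\ \epsilon^r\lambda^\star+\hat Z(\x)+2\omega-2L\rho-\lambda^\star(m\omega)^r .
\]
Thus $\lambda^\star((m\omega)^r-\epsilon^r)\ge\omega$, which proves (i). If $\|\g\|\le L$ and $\lambda\ge\underline\lambda$, then only vectors with $\|\bm u\|\le(L/\lambda)^{1/(r-1)}$ matter in the definition of $\psi_i$, so
\[
0\le\psi_i(\g,\lambda)\le L(L/\underline\lambda)^{1/(r-1)}=\omega(Lm)^{r'} .
\]
The maximum in \eqref{eq:V} is nonnegative. A maximizing vertex therefore has gap at most $\omega(Lm)^{r'}$ at $(\x,\xih_i)$. Passing from $\x$ to $\bar\x$ adds at most $2L\rho\le\omega$.
\end{proof}

We next check the hypothesis of Lemma~\ref{lem:local} for random samples. A unit vector has an entry of magnitude at least $1/\sqrt K$, so Assumption~\ref{as:diffuse} implies that
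\begin{equation}\label{eq:boundary}
\text{a sample lies within distance $\eta$ of the boundary of $\Xi$ with probability at most }J\sqrt K\phi\eta .
\end{equation}
Set $\eta_0=\nu/(2A+2J\sqrt K\phi)$ and $m_0=\lceil8\Delta/\nu\rceil$. We call a sample $\xit_i$ {\em steep} if its distance to the boundary of $\Xi$ exceeds $\eta_0$ and if all vertices with gap at most $\eta_0$ at $(\x^\star,\xit_i)$ have the same nonzero slope. We also write $\tilde\Phi(\x)=\bm c^\top\x+\frac1I\sum_iZ(\x,\xit_i)$.

\begin{lem}\label{lem:conc}
Let Assumptions~\ref{as:diffuse} and~\ref{as:regular} hold.
\begin{enumerate}[(i)]
\item With probability at least $1-e^{-\nu I/16}$, at least $\nu I/4$ samples are steep. In this event, $\Gamma(\x,\eta)\ge2\eta/m_0$ whenever $\|\x-\x^\star\|_\infty$, $\eta$ and the rounding errors are at most $\eta_0/(4L)$.
\item Let $R,\delta>0$. With probability at least $1-(1+16LR/(\mu\delta^2))^{N_1}\exp(-I\mu^2\delta^4/(32L^2R^2))$, we have
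\[
\tilde\Phi(\x)-\tilde\Phi(\x^\star)\ge\mu\|\x-\x^\star\|_\infty^2-\mu\delta^2/2\qquad\forall\x\in\X:\ \|\x-\x^\star\|_\infty\le R .
\]
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:iso} with $d=1$ and by \eqref{eq:boundary}, the expected number of steep samples is at least $\nu I/2$. Chernoff's inequality yields the first claim in (i). If $\xit_i$ is steep, then a vertex that is optimal at $(\x,\xih_i)$ has gap at most $\eta_0$ at $(\x^\star,\xit_i)$. Its slope is thus nonzero and has an entry of magnitude at least $1/\Delta$. A step of length $\eta$ along that coordinate, with the appropriate sign, stays in $\Xi$ and gains at least $\eta/\Delta$. Hence $\Gamma(\x,\eta)\ge\nu\eta/(4\Delta)\ge2\eta/m_0$.

For (ii), divide the cube of radius $R$ around $\x^\star$ into at most $(1+16LR/(\mu\delta^2))^{N_1}$ cells with sides at most $\mu\delta^2/(8L)$. Choose a point of $\X$ in each cell that meets $\X$. For each such point $\x$, the differences $Z(\x,\xit_i)-Z(\x^\star,\xit_i)$ are independent and lie in $[-LR,LR]$. By Hoeffding's inequality, their average falls more than $\mu\delta^2/4$ below its mean with probability at most $\exp(-I\mu^2\delta^4/(32L^2R^2))$. Within a cell, the deviation from the mean varies by at most $\mu\delta^2/4$. A union bound and Assumption~\ref{as:regular} complete the proof.
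\end{proof}

\subsection{A Second-Order Cone Reformulation of Problem \eqref{eq:dro}}

Every entry of the slope of a vertex belongs to the set
\[
\mathcal R=\{a/b:\ a\in\mathbb Z,\ |a|\le M\Delta^2,\ b\in[\Delta]\},\qquad|\mathcal R|\le3M\Delta^3 .
\]
The following procedure selects a finite set $\mathcal G_i$ of slopes for each sample. It does not use $\phi$, $\mu$ or $\nu$.

\begin{enumerate}[\bfseries Step 1.]
\item Compute a minimizer $\hat\x$ of $\bm c^\top\x+\hat Z(\x)$ over $\X$. Let $\hat\X$ be the set of all $\x\in\X$ that are $L\epsilon$-optimal in this problem. Compute $\hat\rho=\max_{\x\in\hat\X}\|\x-\hat\x\|_\infty$, and set $\omega=L(\epsilon+2\hat\rho)$.
\item Find the smallest $m\in[I]$ with $\Gamma(\hat\x,m\omega)\ge2\omega$, and set $\tau=2\omega(Lm)^{\lceil r'\rceil}$. If there is none, set $\tau=\infty$.
\item For each $i$, solve the minimization problem in \eqref{eq:rec} at $(\hat\x,\xih_i)$. Let $\hat{\bm w}_i\in\RR^M_+$ be the slack vector of the solution, and set $\F_i=\{\p\in\D:p_j=0\text{ whenever }\hat w_{ij}>\Delta\tau\}$.
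\item For each $i$, compute the affine hull of $\T^\top\F_i$ and its dimension $d_i$. Choose $d_i$ coordinates that parametrize this affine hull. Let $\mathcal G_i$ be the set of all points of $\T^\top\F_i$ whose chosen coordinates lie in $\mathcal R$.
\end{enumerate}

Steps 1--3 and the affine hulls require polynomially many linear programs. Step~4 requires one further linear program for each of the $|\mathcal R|^{d_i}$ candidate points. Now consider the problem
\begin{equation}\label{eq:socp}
\begin{array}{ll}
\text{minimize}&\displaystyle\bm c^\top\x+\epsilon^r\lambda+\frac1I\sum_{i\in[I]}s_i\\[4mm]
\text{subject to}&\x\in\X,\quad\|\x-\hat\x\|_\infty\le\hat\rho,\quad\lambda\in\RR_+,\quad\bm s\in\RR^I\\[1mm]
&\hspace{-2mm}\left.\begin{array}{l}
\bm y_{i\g}\in\RR^{N_2},\ \z_{i\g}\in\RR^K,\ \bm\gamma_{i\g}\in\RR^J_+,\ u_{i\g}\in\RR_+\\
\bm q^\top\bm y_{i\g}+\g^\top(\xih_i-\z_{i\g})+(\bm t-\bm S\xih_i)^\top\bm\gamma_{i\g}+u_{i\g}\le s_i\\
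\T\z_{i\g}+\bm h(\x)\le\bm W\bm y_{i\g}\\
\|\g-\bm S^\top\bm\gamma_{i\g}\|\le(r\lambda)^{1/r}(r'u_{i\g})^{1/r'}
\end{array}\right\}\ \forall i\in[I]\ \forall\g\in\mathcal G_i .
\end{array}
\end{equation}
As $r$ is rational, the last constraint is second-order cone representable~\cite{BTN}. The problem contains $\sum_i|\mathcal G_i|$ copies of the recourse constraints.

\begin{thm}[Exact Reformulation]\label{thm:socp}
For all $\xih_1,\dots,\xih_I\in\Xi$ and all $\epsilon>0$, problems \eqref{eq:dro} and \eqref{eq:socp} have the same optimal value and the same optimal decisions $\x$.
\end{thm}

\begin{proof}
By \eqref{eq:sandwich}, all minimizers of \eqref{eq:dro} lie in $\hat\X$. It thus suffices to fix $\x$ with $\|\x-\hat\x\|_\infty\le\hat\rho$ and to show that minimizing over the other variables of \eqref{eq:socp} gives $\bm c^\top\x+\Z(\x)$.

By linear programming duality, the minimum of $\bm q^\top\bm y+\g^\top(\xih_i-\z)$ subject to $\T\z+\bm h(\x)\le\bm W\bm y$ equals
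\[
Z_{i\g}(\x)=\max\big\{(\T\xih_i+\bm h(\x))^\top\p:\ \p\in\D,\ \T^\top\p=\g\big\}.
\]
For $a,u\ge0$, we have $\sup_{\eta\ge0}(a\eta-\lambda\eta^r)\le u$ if and only if $a\le(r\lambda)^{1/r}(r'u)^{1/r'}$. Dualizing the linear constraints in the definition of $\psi_i$ therefore shows that the minimum of $(\bm t-\bm S\xih_i)^\top\bm\gamma+u$ subject to the last constraint of \eqref{eq:socp} equals $\psi_i(\g,\lambda)$. Hence the smallest feasible $s_i$ is
\[
\hat V_i(\x,\lambda)=\max_{\g\in\mathcal G_i}\big[Z_{i\g}(\x)+\psi_i(\g,\lambda)\big]\le V_i(\x,\lambda).
\]

The gap of $\p\in\D$ at $(\hat\x,\xih_i)$ equals $\hat{\bm w}_i^\top\p$, and the nonzero entries of a vertex are at least $1/\Delta$. Every vertex with gap at most $\tau$ thus lies in $\F_i$, and its slope lies in $\mathcal G_i$. If $\tau=\infty$, this gives $\hat V_i=V_i$. Otherwise, Lemma~\ref{lem:local} shows that $\hat V_i(\x,\cdot)$ and $V_i(\x,\cdot)$ agree in a neighborhood of a minimizer $\lambda^\star$ of \eqref{eq:dual}. Then $\lambda^\star$ is a local, and by convexity a global, minimizer of $\epsilon^r\lambda+\frac1I\sum_i\hat V_i(\x,\lambda)$, and the minimum equals $\Z(\x)$.
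\end{proof}

We can now prove the main result of the paper.

\begin{thm}[Expected Polynomial Time]\label{thm:main}
For every rational $r>1$ there is a polynomial $\Pi$ with the following property. Let Assumptions~\ref{as:diffuse} and~\ref{as:regular} hold, let $I\ge\Pi(\mathcal N)$, and let the radius and the rounding errors, which may depend on the samples, be at most $1/\Pi(\mathcal N)$. Then
\[
\EE\Big[\sum_{i\in[I]}|\mathcal G_i|\Big]\le\EE\Big[\sum_{i\in[I]}|\mathcal R|^{d_i}\Big]\le2I .
\]
If the input has at most $B$ bits, then \eqref{eq:socp} is constructed in expected time polynomial in $B$, and \eqref{eq:dro} is solved to accuracy $2^{-b}$ in expected time polynomial in $B$ and $b$.
\end{thm}

\begin{proof}
Let $\delta$ be the largest number in $(0,1]$ with
\[
5Lm_0\delta\le\frac{\eta_0}{4L}\qquad\text{and}\qquad|\mathcal R|A\sigma\le\frac13,\quad\text{where}\quad\sigma=14M\Delta^2L(Lm_0)^{\lceil r'\rceil}\delta .
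\]
Then $1/\delta$ is bounded by a polynomial in $\mathcal N$. Let $\mathcal E$ be the intersection of the two events in Lemma~\ref{lem:conc} for this $\delta$ and $R=2\Delta$. We choose $\Pi$ so large that $1/\Pi(\mathcal N)\le\mu\delta^2/(6L)$, that $I\ge m_0$, and that $\mathcal E$ fails with probability at most $|\mathcal R|^{-K}/2$. The last requirement can be met by a polynomial because the failure probability decays exponentially in $I$.

Suppose that $\mathcal E$ occurs. Rounding changes the sample average objective by at most $\mu\delta^2/6$, and $L\epsilon\le\mu\delta^2/6$. Every $\x\in\hat\X$ thus satisfies $\tilde\Phi(\x)-\tilde\Phi(\x^\star)\le\mu\delta^2/2$, and Lemma~\ref{lem:conc}(ii) gives $\|\x-\x^\star\|_\infty\le\delta$. It follows that $\hat\rho\le2\delta$ and $\omega\le5L\delta$. By Lemma~\ref{lem:conc}(i) we have $\Gamma(\hat\x,m_0\omega)\ge2\omega$, so Step~2 returns $\tau\le10L\delta(Lm_0)^{\lceil r'\rceil}$. A vertex $\bm v$ of $\F_i$ has gap $\hat{\bm w}_i^\top\bm v\le M\Delta^2\tau$ at $(\hat\x,\xih_i)$. Its gap at $(\x^\star,\xit_i)$ is therefore at most $M\Delta^2\tau+4L\delta\le\sigma$. We conclude that
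\[
d_i\le D_\sigma(\x^\star,\xit_i)\qquad\text{on }\mathcal E .
\]
Both $\x^\star$ and $\sigma$ are deterministic, so Lemma~\ref{lem:iso} applies to the right-hand side. Outside $\mathcal E$ we use $d_i\le K$. Hence
\[
\EE\big[|\mathcal R|^{d_i}\big]\le\sum_{d\ge0}(|\mathcal R|A\sigma)^d+|\mathcal R|^K\cdot\frac{|\mathcal R|^{-K}}2\le2 .
\]

The construction time is at most $\sum_i|\mathcal R|^{d_i}$ times a polynomial in $B$. It remains to minimize the convex function $\bm c^\top\x+\epsilon^r\lambda+\frac1I\sum_i\hat V_i(\x,\lambda)$. As $\hat V_i$ is nonincreasing in $\lambda$ and $\epsilon\le1$, we lose at most $2^{-b-1}$ by requiring $2^{-b-1}\le\lambda\le\lceil L\epsilon^{1-r}\rceil$. On the resulting polytope the function has a Lipschitz constant of polynomial bit length, and it is evaluated by solving one linear and one convex program per slope. The ellipsoid method~\cite{GLS} thus needs time at most $\sum_i|\mathcal G_i|$ times a polynomial in $B$ and $b$.
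\end{proof}

Theorem~\ref{thm:main} covers every radius $\epsilon=I^{-\alpha}$ with fixed $\alpha>0$ from a polynomial sample size onward. It also covers radii below $1/\Pi(\mathcal N)$ that are selected by cross-validation.

\subsection{Complexity Analysis}

The next result shows that four of the restrictions in Theorem~\ref{thm:main} are needed. Assertion~(ii) rests on the argument of \cite[Section~4]{HK}.

\begin{thm}\label{thm:hard}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm solves \eqref{eq:dro} within the expected time stated in Theorem~\ref{thm:main} after any one of the following changes.
\begin{enumerate}[(i)]
\item The points $\xih_i$ are arbitrary.
\item The order is $r=1$.
\item The upper bound on $\epsilon$ is dropped.
\item The order is $r=2$, and $\Delta$ is replaced with $\log\Delta$ in the definition of $\mathcal N$.
\end{enumerate}
\end{thm}

\begin{proof}
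Let $\bm B$ be the signed edge--node incidence matrix of a graph with $K\ge1$ edges. Take $\X=\{0\}$, $\Xi=\RR^K$ and $Z(\xib)=\|\bm B^\top\xib\|_1$, so that $\Delta=1$. The Lipschitz constant $\Lambda$ of $Z$ is twice the square root of the size of a maximum cut, and it is NP-hard to compute. If all $\xih_i$ vanish, then $\Z=\epsilon\Lambda$, which proves (i). Now draw the samples uniformly from $[0,1]^K$, so that $\phi=\mu=\nu=1$. For $r=1$, Theorem~\ref{thm:dual} gives $\Z=\hat Z+\epsilon\Lambda$, which proves (ii). For any $r$ we have $|\Z-\epsilon\Lambda|\le\Lambda\sqrt K\le2K$, while the possible values of $\Lambda$ are at least $1/\sqrt K$ apart. Taking $\epsilon=10K^2$ proves (iii).

For (iv) we use the following result~\cite{Matsui,PV}. Given a rational polytope $\mathcal P$ and rational affine functions $\beta$ and $\gamma$, it is NP-hard to decide whether $\delta=\max_{\mathcal P}(\gamma^2+\beta)-1$ is positive. Multiplying $\gamma$ by a small constant and $\beta-1$ by its square, we may assume that $|\gamma|\le1/2$ on $\mathcal P$. We may also assume that $\beta\le1$ on $\mathcal P$, as the answer is otherwise affirmative. Let $\X=[-1/2,1/2]$, $c=0$, $\Xi=\RR$, $\epsilon\le1/2$ and
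\[
Z(x,\xi)=\max\Big\{|\xi-x|,\ \max_{\mathcal P}\big(|\gamma|\,|\xi-x|+\epsilon\beta/2\big)\Big\}.
\]
The convex hull of a union of polytopes has a disjunctive formulation of polynomial size. Hence $Z$ has the form \eqref{eq:rec} with $\log\Delta$ polynomial in the input length, and $\epsilon$ enters only $\bm h_0$. Draw an odd number of samples uniformly from $[-1,1]$. As $Z(x,\xi)=|\xi-x|$ whenever $|\xi-x|\ge\epsilon$, the function $\Phi(x)-x^2/2$ is constant on $\X$. Thus Assumption~\ref{as:regular} holds with $\mu=\nu=1/2$.

With high probability the sample median $\hat\xi_j$ lies in $\X$. In this case, set $v_0=\epsilon+\frac1I\sum_i|\hat\xi_i-\hat\xi_j|$. With $\theta=1/(4\lambda)$ we have
\[
V_i(x,\lambda)=\max\Big\{|\hat\xi_i-x|+\theta,\ \max_{\mathcal P}\big(|\gamma|\,|\hat\xi_i-x|+\theta\gamma^2+\epsilon\beta/2\big)\Big\}.
\]
If $\delta\le0$, then $x=\hat\xi_j$ and $\theta=\epsilon/2$ give the objective value $v_0$. If $\delta>0$, we bound $V_i$ from below by its first term for $i\ne j$, and we note that $\hat\xi_j$ minimizes $\sum_{i\ne j}|\hat\xi_i-x|$. We also have $V_j\ge\theta+\max\{0,\epsilon\delta/2-|\theta-\epsilon/2|\}$. The objective value is thus at least
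\[
v_0+\frac{(\theta-\epsilon/2)^2}{\theta}+\frac1I\max\Big\{0,\frac{\epsilon\delta}2-\Big|\theta-\frac\epsilon2\Big|\Big\}\ \ge\ v_0+\frac{\epsilon\delta^2}{16I},
\]
where the inequality follows by distinguishing whether $|\theta-\epsilon/2|\le\epsilon\delta/4$. The maximum that defines $\delta$ is attained at a vertex, so $\delta$ has polynomial bit length. Polynomially many bits of the optimal value therefore decide whether $\delta>0$.
\end{proof}

\section{Semidefinite Programming Reformulation for \texorpdfstring{$r=2$}{r=2}}\label{sec:sdp}

We now turn to the approximations of~\cite{HK}, whose structure does not depend on the samples. Throughout this section $r=2$, there is no rounding, and the inequalities that define $\Xi$ include $\xib\ge\bm0$. The letter $C$ denotes constants that may depend on the model data and on $\phi$, $\mu$, $\nu$ and $\x^\star$, but not on $I$ or $\epsilon$.

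Let $\bm w$ be the slack variables of the inequalities of $\Xi$ other than $\xib\ge\bm0$, and set $\z=(\xib,\p,\bm w,1)$. Let $R_j(\z)$ be the residuals of the equations $\bm W^\top\p=\bm q$ and of the equations that define $\bm w$. For given $\x$ and $\lambda$, the value $V_i(\x,\lambda)$ is the supremum over $\Xi\times\D$ of
\[
f_i(\xib,\p)=(\T\xib+\bm h(\x))^\top\p-\lambda\|\xib-\xih_i\|^2 .
\]
We identify a quadratic polynomial $\z^\top\bm M\z$ with its symmetric matrix $\bm M$. After a linear change of the decision variables, the approximations of \cite[Theorem~2 and Section~3.4]{HK} read
\begin{equation}\label{eq:sdp}
\begin{array}{rcl}
\Z^\ell(\x)=&\inf&\displaystyle\epsilon^2\lambda+\frac1I\sum_{i\in[I]}s_i\\[4mm]
&\text{s.t.}&\lambda\in\RR_+,\quad s_i,\alpha_{ij},\beta_{ij}\in\RR\\
&&\displaystyle s_i-f_i+\sum_j\big(\alpha_{ij}R_j+\beta_{ij}R_j^2\big)\in\mathcal C^\ell\qquad\forall i\in[I].
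\end{array}
\end{equation}
The cone $\mathcal C^0$ consists of the sums of a positive semidefinite and a nonnegative matrix, and $\mathcal C^\ell$ is the $\ell$-th cone of Parrilo~\cite{Parrilo}. If $\bm M\in\mathcal C^\ell$, then
\begin{equation}\label{eq:parrilo}
(\mathbf e^\top\z)^\ell\,\z^\top\bm M\z\quad\text{is a sum of terms}\quad\z^{\bm\kappa}a(\z)^2\quad\text{with}\quad|\bm\kappa|+2\deg a\le\ell+2,
\end{equation}
where $\z^{\bm\kappa}$ is a monomial of degree $|\bm\kappa|$ and $a$ is a polynomial~\cite{ZVP}. Feasibility in \eqref{eq:sdp} implies $s_i\ge V_i(\x,\lambda)$, so $\Z\le\Z^\ell\le\Z^0$.

\begin{defi}[Simple Recourse]
The problem has simple recourse if $\bm W=[\mathbb I\ \ \mathbb I]^\top$ and $\bm q=\mathbf e$. In this case, let $b_n(\x,\xib)$ be entry $n$ minus entry $N_2+n$ of $\T\xib+\bm h(\x)$. The problem is in general position if the following holds. Whenever three of the affine functions $b_n(\x^\star,\xib)$ and $(\bm t-\bm S\xib)_j$, at least two of them of the first kind, have a common zero in $\RR^K$, their gradients are linearly independent.
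\end{defi}

Under simple recourse, $\D$ is the cube of all $\p=(\bm\chi,\mathbf e-\bm\chi)$ with $\bm\chi\in[0,1]^{N_2}$, and
\begin{equation}\label{eq:cube}
G(\x,\xib,\p)=\sum_{n\in[N_2]}|b_n(\x,\xib)|\,|\chi_n-\chi^*_n|,
\end{equation}
where $\bm\chi^*$ describes any optimal vertex. General position holds for the recourse functions of \cite[Section~5.1]{HK} with $K\ge3$ and generic coefficients. It also holds for risk-neutral multi-item newsvendor problems with $\Xi=\RR^K_+$ and $\x^\star>\bm0$.

\subsection{Certificates on Faces of the Dual Polytope}

Let $\mathcal K$ be the convex cone generated by the squares of affine functions of $(\xib,\p)$ and by the products of two affine functions that are nonnegative on $\Xi\times\D$. We write $f\leK f'$ if $f'-f\in\mathcal K$.

\begin{lem}\label{lem:cert}
If $\lambda\ge0$ and $f_i\leK s_i$ for all $i\in[I]$, then $\Z^0(\x)\le\epsilon^2\lambda+\frac1I\sum_is_i$.
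\end{lem}

\begin{proof}
Let $\mathcal K'$ be the sum of $\mathcal C^0$ and the linear span of all $R_j$ and $R_j^2$, and set $E=1+\|\xib-\xih_i\|^2$. The affine functions $a$ with $CE-a^2\in\mathcal K'$ for some $C$ form a linear space, because $2a^2+2b^2-(a+b)^2$ is a square. This space contains $1$, all $\xi_k$ and all $R_j$. It thus contains all $w_j$ and $(\bm W\bm y^+)^\top\p$. It contains all $p_j$ as well, since $((\bm W\bm y^+)^\top\p)^2-(\bm W\bm y^+)_j^2p_j^2$ has nonnegative coefficients. Hence it contains every affine function $a$. As $R_ja+\delta a^2+R_j^2/(4\delta)$ is a square for all $\delta>0$, we conclude that $R_ja+\delta E\in\mathcal K'$ for all $\delta>0$.

By Farkas' lemma, an affine function that is nonnegative on $\Xi\times\D$ is a nonnegative combination of the entries of $\z$ plus a linear combination of the $R_j$. Every element of $\mathcal K$ is therefore an element of $\mathcal C^0$ plus terms of the form $R_ja$. Thus $s_i-f_i+\delta E\in\mathcal K'$, which means that $\lambda+\delta$ and the numbers $s_i+\delta$ are feasible in \eqref{eq:sdp}. Letting $\delta\downarrow0$ proves the claim.
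\end{proof}

Write $\bm u=\xib-\xih_i$, and abbreviate $Z_i=Z(\x,\xih_i)$ and $G_i(\p)=G(\x,\xih_i,\p)$. For $\lambda>0$ we have
\begin{equation}\label{eq:crude}
f_i=Z_i-G_i(\p)+\p^\top\T\bm u-\lambda\|\bm u\|^2\ \leK\ Z_i-G_i(\p)+\frac{\|\T^\top\p\|^2}{4\lambda}\ \leK\ Z_i+\frac{KL^2}{4\lambda}.
\end{equation}
The first step completes a square, and the second uses the products $(L-(\T^\top\p)_k)(L+(\T^\top\p)_k)$. The next lemma gives a tight bound when the vertices with small gaps lie in a sufficiently simple face.

\begin{lem}[Face Certificates]\label{lem:face}
There is a constant $C_\D$, independent of $\x$, $\lambda$ and the samples, with the following property. Let $\lambda>0$, and let $\F$ be a face of $\D$ such that $G_i(\bm v)>C_\D/\lambda$ for all vertices $\bm v\notin\F$. Then $f_i\leK V_i(\x,\lambda)$ in each of the following cases.
\begin{enumerate}[(a)]
\item The image of $\F$ under $\p\mapsto(\T^\top\p,\bm h(\x)^\top\p)$ is a point or a segment.
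\item The problem has simple recourse, $\F$ is a square, and $\xih_i$ is at distance at least $L/\lambda$ from the boundary of~$\Xi$.
\end{enumerate}
\end{lem}

\begin{proof}
There are finitely many faces, so the constants may depend on $\F$. Choose an affine function $\zeta(\p)$ that vanishes on $\F$ and is at least $1$ at all other vertices. Suppose that $a(\p)$ and $b(\p)$ are affine, that $|a|,|b|\le C$ on $\D$, and that $a$ vanishes on $\F$. Then $|a|\le C\zeta$ on $\D$, and the identity $2(C^2\zeta-ab)=(C\zeta-a)(C+b)+(C\zeta+a)(C-b)$ shows that
\begin{equation}\label{eq:rule}
ab\leK C^2\zeta .
\end{equation}

Consider case (a). If the slope is not constant on $\F$, let $\bm v_0$ and $\bm v_1$ be vertices of $\F$ that are mapped to the ends of the segment. Let $\theta_0(\p)$ and $\theta_1(\p)$ be affine functions that give, on $\F$, the barycentric coordinates of $\T^\top\p$ in $\T^\top\F$. After adding multiples of $\zeta$, they are nonnegative on $\D$. If the slope is constant on $\F$, set $\theta_0=1$ and $\theta_1=0$, and let $\bm v_0=\bm v_1$ be a vertex of $\F$ with the smallest gap. In both situations the $\theta_j$ do not depend on $\x$, and $G_i(\p)\ge\sum_j\theta_j(\p)G_i(\bm v_j)$ on $\F$.

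Set $\g_j=\T^\top\bm v_j$. Let $\bm u_j$ be the projection of $\g_j/(2\lambda)$ onto $\Xi-\xih_i$, and set $\bm n_j=2\lambda\bm u_j$. Then $\|\bm n_j\|\le L$, the inequality $(\g_j-\bm n_j)^\top(\bm u_j-\bm u)\ge0$ holds for all $\bm u\in\Xi-\xih_i$, and
\[
\psi_i(\g_j,\lambda)=(\g_j-\bm n_j)^\top\bm u_j+\|\bm n_j\|^2/(4\lambda)\le L^2/(4\lambda).
\]
Adding the products $\theta_j\,(\g_j-\bm n_j)^\top(\bm u_j-\bm u)$ to $f_i$ and completing the square in $\bm u$ gives
\[
f_i\leK Z_i-G_i+\sum_j\theta_j(\g_j-\bm n_j)^\top\bm u_j+\frac1{4\lambda}\Big\|\T^\top\p-\sum_j\theta_j\g_j+\sum_j\theta_j\bm n_j\Big\|^2 .
\]
Both $\T^\top\p-\sum_j\theta_j\g_j$ and $\theta_0+\theta_1-1$ vanish on $\F$, and
\[
\Big\|\sum_j\theta_j\bm n_j\Big\|^2=(\theta_0+\theta_1)\sum_j\theta_j\|\bm n_j\|^2-\theta_0\theta_1\|\bm n_0-\bm n_1\|^2 .
\]
Applying \eqref{eq:rule} to the terms that contain one of these vanishing factors, we obtain
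\[
f_i\leK Z_i-G_i+\sum_j\theta_j\psi_i(\g_j,\lambda)+C\zeta/\lambda .
\]
The right-hand side is affine in $\p$. On $\F$ it is at most $V_i(\x,\lambda)$ by \eqref{eq:V}. At all other vertices it is at most $Z_i\le V_i(\x,\lambda)$ if $C_\D$ is large enough. Its difference from $V_i(\x,\lambda)$ is thus nonnegative on $\D$ and belongs to~$\mathcal K$.

In case (b), let $\chi_1$ and $\chi_2$ be the free coordinates of $\F$, and let $\bar\p$ be the coordinate projection of $\p$ onto $\F$. Since $\F$ contains the optimal vertices, we may take $\zeta=\sum_{n\ge3}|\chi_n-\chi^*_n|$, which is affine on the cube. By \eqref{eq:cube} and the hypothesis, $G_i(\p)\ge G_i(\bar\p)+C_\D\zeta/\lambda$ on $\D$. By \eqref{eq:rule}, $\|\T^\top\p\|^2\leK\|\T^\top\bar\p\|^2+C\zeta$. For large $C_\D$, the first step of \eqref{eq:crude} therefore yields
\[
f_i\leK Z_i-G_i(\bar\p)+\|\T^\top\bar\p\|^2/(4\lambda).
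\]
The right-hand side is a convex quadratic function of $(\chi_1,\chi_2)$. At a vertex $\bm v$ of $\F$ it equals the value of $f_i$ at $(\xih_i+\T^\top\bm v/(2\lambda),\bm v)\in\Xi\times\D$, which is at most $V_i(\x,\lambda)$. Adding nonnegative multiples of $\chi_1(1-\chi_1)$ and $\chi_2(1-\chi_2)$ makes it multilinear without changing these four values. The difference between $V_i(\x,\lambda)$ and this multilinear function is a nonnegative combination of $\chi_1\chi_2$, $\chi_1(1-\chi_2)$, $(1-\chi_1)\chi_2$ and $(1-\chi_1)(1-\chi_2)$. It thus belongs to $\mathcal K$.
\end{proof}

\subsection{Exactness of the First Semidefinite Approximation}

We first consider the worst-case expectation of a fixed decision. No nondegeneracy of the recourse problem is needed.

\begin{thm}\label{thm:sdp}
Let Assumptions~\ref{as:diffuse} and~\ref{as:regular} hold with $\X=\{\x^\star\}$. There is a constant $C$ such that for all $I$ and all $\epsilon\le1/C$, we have with probability at least $1-e^{-\nu I/16}$ that
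\[
0\le\Z^0(\x^\star)-\Z(\x^\star)\le C\epsilon\,\tilde n/I,
\]
where $\tilde n$ is a nonnegative integer random variable with mean at most $CI\epsilon^2$. In particular, $\Z^0(\x^\star)=\Z(\x^\star)$ with probability at least $1-CI\epsilon^2-e^{-\nu I/16}$.
\end{thm}

\begin{proof}
We work on the event of Lemma~\ref{lem:conc}(i). For small $\epsilon$, Lemma~\ref{lem:local} with $\rho=0$ and $m=m_0$ gives $\lambda^\star>1/(m_0^2L\epsilon)$. Set $\tau=C_\D m_0^2L\epsilon\ge C_\D/\lambda^\star$.

For a nonempty set $\mathcal A$ of vertices, let $\Omega_{\mathcal A}\subseteq\RR^K$ be the polyhedron on which all members of $\mathcal A$ have gap zero. It is described by the inequalities $(\T\xib+\bm h(\x^\star))^\top(\bm v'-\bm v)\le0$ for $\bm v\in\mathcal A$ and all vertices $\bm v'$. Now let $\mathcal A$ be the set of vertices with gap at most $\tau$ at $\xih_i$. Then $\xih_i$ violates these inequalities by at most $\tau$. There are finitely many such systems, and each infeasible one has a positive minimal violation. For small $\epsilon$, the set $\Omega_{\mathcal A}$ is thus nonempty, and it lies within distance $C\tau$ of $\xih_i$ by Hoffman's bound~\cite{Hoffman}. Let $\tilde n$ count the samples within distance $C\tau$ of one of the nonempty polyhedra $\Omega_{\mathcal A'}$ of dimension at most $K-2$. By Assumption~\ref{as:diffuse} with $|\mathcal J|=2$, its mean is at most $CI\epsilon^2$.

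For any other sample, $\Omega_{\mathcal A}$ has dimension at least $K-1$. Choose $\xib'$ in its relative interior, and let $\F\supseteq\mathcal A$ be the face of $\D$ that is optimal at $\xib'$. The gap of any $\p\in\F$ is affine and nonnegative on $\Omega_{\mathcal A}$ and vanishes at $\xib'$, so it vanishes on $\Omega_{\mathcal A}$. The affine functions $\xib\mapsto(\T\xib+\bm h(\x^\star))^\top\p$ with $\p\in\F$ thus agree on a hyperplane, and their coefficient vectors lie on a line. Lemma~\ref{lem:face}(a) gives $f_i\leK V_i(\x^\star,\lambda^\star)$. For the $\tilde n$ exceptional samples, \eqref{eq:crude} gives $f_i\leK V_i(\x^\star,\lambda^\star)+C\epsilon$. The claims follow from Lemma~\ref{lem:cert} and Markov's inequality.
\end{proof}

Under simple recourse, exactness extends to larger radii and to the optimization over $\x$.

\begin{thm}\label{thm:simple}
Let Assumptions~\ref{as:diffuse} and~\ref{as:regular} hold, and let the problem have simple recourse and be in general position. There is a constant $C$ such that for all $I\ge2$ and $\epsilon>0$, with probability at least
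\[
1-CI\big(\epsilon+\sqrt{\log I/I}\big)^3,
\]
the problem of minimizing $\bm c^\top\x+\Z^0(\x)$ over $\X$ has the same optimal value and the same minimizers as~\eqref{eq:dro}.
\end{thm}

\begin{proof}
Set $\rho=C_0(\epsilon+\sqrt{\log I/I})$ for a large constant $C_0$, and let $\X_\rho=\{\x\in\X:\|\x-\x^\star\|_\infty\le\rho\}$. We may assume that $m_0L\rho\le\eta_0/(4L)$, as the claim is otherwise void for large $C$. We show that all minimizers of \eqref{eq:dro} lie in $\X_\rho$ and that $\Z^0=\Z$ on $\X_\rho$. This suffices because $\Z^0\ge\Z$ everywhere.

Call a sample regular if its distance to the boundary of $\Xi$ exceeds $\rho$ and if all vertices with gap at most $2L\rho$ at $(\x^\star,\xih_i)$ have the same slope $\g_i$. By Lemma~\ref{lem:iso} and \eqref{eq:boundary}, a sample is irregular with probability at most $C_1\rho$, where $C_1=2AL+J\sqrt K\phi$. By Chernoff's inequality, at most $2C_1\rho I$ samples are irregular, except with probability $e^{-C_1\rho I/3}$. We work on the intersection of this event with those of Lemma~\ref{lem:conc} for $R=\delta=\rho$. For large $C_0$ it fails with probability at most $C/I\le CI\rho^3$.

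Let $\gamma^2=\frac1I\sum_{i\text{ regular}}\|\g_i\|^2$. Steep samples are regular, so $\gamma\ge\sqrt\nu/(2\Delta)$, and we have $L\epsilon/\gamma\le\rho$ for large $C_0$. Moving each regular sample by $\epsilon\g_i/\gamma$ therefore gives a distribution in $\mathcal B^2_\epsilon$. For $\x\in\X_\rho$, the vector $\g_i$ is a subgradient of $Z(\x,\cdot)$ at $\xih_i$. Hence
\[
\Z(\x)\ge\hat Z(\x)+\gamma\epsilon\qquad\forall\x\in\X_\rho .
\]
Next, evaluate \eqref{eq:dual} at $\x^\star$ and $\lambda=\gamma/(2\epsilon)$. All values of $\psi_i$ in \eqref{eq:V} are at most $L^2\epsilon/(2\gamma)\le L\rho$. For a regular sample the maximizing vertex thus has slope $\g_i$, and $V_i\le Z(\x^\star,\xih_i)+\|\g_i\|^2/(4\lambda)$. Consequently,
\[
\Z(\x^\star)\le\hat Z(\x^\star)+\gamma\epsilon+C_1L^2\rho\epsilon/\gamma .
\]
By Lemma~\ref{lem:conc}(ii), the objective of \eqref{eq:dro} at any $\x\in\X$ with $\|\x-\x^\star\|_\infty=\rho$ exceeds its value at $\x^\star$ by at least $\mu\rho^2/2-C_1L^2\rho\epsilon/\gamma$. This is positive for large $C_0$. By convexity, all minimizers lie in $\X_\rho$.

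Now let $\tau=C_2\rho$ for a large constant $C_2$. Call one of the functions $b_n(\x^\star,\cdot)$ and $(\bm t-\bm S\,\cdot)_j$ small at a sample if its absolute value there is at most $\tau$. Three functions without a common zero cannot all be small once $\rho$ is small enough, which we may again assume. Three functions with independent gradients are all small with probability at most $C\tau^3$ by Assumption~\ref{as:diffuse}. By general position, the following thus holds for all samples, except with probability $CI\rho^3$: either at most one $b_n$ is small, or exactly two are small and no slack of $\Xi$ is small.

Fix $\x\in\X_\rho$. Lemmas~\ref{lem:local} and~\ref{lem:conc}(i), applied with center $\x$ and radius zero, give $\lambda^\star>1/(m_0^2L\epsilon)\ge1/(m_0^2L\rho)$. Let $\F$ be the face on which $\chi_n$ takes its optimal value at $(\x,\xih_i)$ for every $n$ such that $b_n$ is not small. By \eqref{eq:cube}, the vertices outside $\F$ have gap at least $\tau-2L\rho$, which exceeds $C_\D/\lambda^\star$ for large $C_2$. If $\F$ is a vertex or an edge, then Lemma~\ref{lem:face}(a) applies. If it is a square, then all slacks at $\xih_i$ exceed $\tau$, and Lemma~\ref{lem:face}(b) applies for large $C_2$. Lemma~\ref{lem:cert} now gives $\Z^0(\x)=\Z(\x)$.
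\end{proof}

\begin{rem}
At the radius $\epsilon=I^{-1/2}$ used in~\cite{HK}, Theorem~\ref{thm:sdp} gives an error of order $I^{-3/2}$ in probability, and Theorem~\ref{thm:simple} gives exactness with probability tending to one. Unlike Theorem~\ref{thm:main}, these two results concern a fixed instance. We do not claim that their constants are polynomial in $\mathcal N$.
\end{rem}

\subsection{Sharpness of the Thresholds}

Exactness can fail with probability tending to one as soon as $I\epsilon^2\to\infty$ or $I\epsilon^3\to\infty$, respectively.

\begin{thm}\label{thm:sharp}
Let $\X$ be a singleton and $\Xi=\RR^K_+$, and let the samples be uniformly distributed on $[1,3]^K$. The following instances satisfy Assumptions~\ref{as:diffuse} and~\ref{as:regular}, and the bounds hold for all $I$ and all $\epsilon\le1/C$.
\begin{enumerate}[(i)]
\item For every $\ell\ge0$ there is an instance with $K=2$ for which $\Z^\ell=\Z$ has probability at most $e^{-I\epsilon^2/C}$.
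\item There is a simple recourse instance in general position with $K=3$ for which $\Z^0=\Z$ has probability at most $e^{-I\epsilon^3/C}$.
\end{enumerate}
\end{thm}

\begin{proof}
In both instances we will have $\bm h=-\T\xib_0$ with $\xib_0=2\mathbf e$, and all vertices will have nonzero slopes. Thus $\nu=1$, and $\Gamma(\x^\star,\eta)\ge\eta/\Delta$ for all $\eta\le1$. By Lemma~\ref{lem:local} with $m=2\Delta$, all minimizers of \eqref{eq:dual} lie in the interior of $\mathcal I=[1/(4\Delta^2L\epsilon),\,2L/\epsilon]$. If $\Lambda$ is the largest norm of a slope, then
\[
V_i\le\Lambda^2/(4\lambda)+\Lambda\|\xih_i-\xib_0\| .
\]
We will find $\Lambda'>\Lambda$ such that every feasible solution of \eqref{eq:sdp} satisfies
\begin{equation}\label{eq:excess}
s_i\ge\Lambda'^2/(4\lambda)-\Lambda'\|\xih_i-\xib_0\|
\end{equation}
whenever $1/\lambda$ and $\|\xih_i-\xib_0\|$ are sufficiently small. This implies the theorem. Indeed, suppose that some sample lies within distance $\epsilon/C$ of $\xib_0$. Then $s_i-V_i$ is bounded away from zero for $\lambda\in\mathcal I$. For $\lambda\notin\mathcal I$, the objective of \eqref{eq:dual} is itself bounded away from $\Z$ by convexity. Hence \eqref{eq:sdp} is not exact. The probability that there is no such sample is at most $e^{-I\epsilon^K/C}$ for a suitable $C$.

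To prove \eqref{eq:excess}, associate the point $\z(\p)=(\xih_i+\T^\top\p/(2\lambda),\p,1)$ with any $\p$ in the affine hull of $\D$. All residuals $R_j$ vanish at $\z(\p)$, and the value of $f_i$ there is
\begin{equation}\label{eq:value}
\|\T^\top\p\|^2/(4\lambda)+\p^\top\T(\xih_i-\xib_0).
\end{equation}

For (i), take a polygon whose vertices $\g_k$ are $2\ell+5$ distinct rational points on the unit circle. Let $\D$ be the set of slack vectors of its points with respect to its edge inequalities. The affine hull of $\D$ does not contain $\bm0$, so a linear map $\T^\top$ recovers a point from its slack vector. After scaling the slacks, $\T$ is integral. We have $\Lambda=1$. Let $\p_k$ be the slack vector of $\Lambda'\g_k$. For each monomial $\z^{\bm\kappa}$ of degree at most $\ell+2$, consider the quadratic form
\[
a\mapsto\sum_k\z(\p_k)^{\bm\kappa}\,a(\g_k)^2
\]
on the restrictions to the unit circle of the polynomials $a$ with $2\deg a\le\ell+2-|\bm\kappa|$. Suppose first that $\Lambda'=1$, $1/\lambda=0$ and $\xih_i=\xib_0$. Then the weights $\z(\p_k)^{\bm\kappa}$ are nonnegative, and at most $2|\bm\kappa|$ of them vanish, because each edge has two vertices. A nonzero $a$ has at most $\ell+2-|\bm\kappa|$ zeros on the circle. Together these account for at most $2\ell+4$ vertices, so the form is positive definite. By continuity, all of these finitely many forms remain positive definite, and all $\mathbf e^\top\z(\p_k)$ remain positive, for some fixed $\Lambda'>1$ and all small $1/\lambda$ and $\|\xih_i-\xib_0\|$.

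The point $\z(\p_k)$ is an affine function of $\g_k$. Each term in \eqref{eq:parrilo} thus has a nonnegative sum over the points $\z(\p_k)$. It follows that $s_i-f_i$ is nonnegative at one of these points, and \eqref{eq:value} gives \eqref{eq:excess}.

For (ii), let $Z(\xib)=\sum_{n\in[3]}|\bm a_n^\top(\xib-\xib_0)|$ with $\bm a_n=4\mathbf e_n-\mathbf e$. The $\bm a_n$ are linearly independent, and so are any two of them together with any unit vector $\mathbf e_k$. Thus the instance is in general position. The slope of $\p=\frac12(\mathbf e+\bm\theta,\mathbf e-\bm\theta)$ is $\sum_n\theta_n\bm a_n$. As $\|\bm a_n\|^2=11$ and $\bm a_n^\top\bm a_m=-5$ for $n\ne m$, we find $\Lambda^2=43$. Now let $\bm\theta$ be a random vector with mean zero, unit variances and pairwise correlations $-1/2$. Then $\EE[\p]=\mathbf e/2$, and $\EE[\p\p^\top]$ is entrywise nonnegative. For large $\lambda$, the positive semidefinite matrix $\EE[\z(\p)\z(\p)^\top]$ is therefore entrywise nonnegative, and its inner product with any element of $\mathcal C^0$ is nonnegative. By \eqref{eq:value}, this gives $s_i\ge\EE[\|\T^\top\p\|^2]/(4\lambda)=48/(4\lambda)$. Hence \eqref{eq:excess} holds with $\Lambda'^2=48$.
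\end{proof}

\end{document}
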